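# Learning Individual Fairness Metrics from Overlapping Pairs: Minimax Bounds for Every Comparison Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The EXPLORE method of Mukherjee, Yurochkin, Banerjee and Sun learns a fair metric on $\mathbb R^d$ from $n$ noisy judgments of whether two individuals are comparable. Its guarantee assumes independent pairs, so each judgment needs two new individuals. We study how far this assumption can be relaxed. We consider independent features made of a low-dimensional mean and an isotropic, sub-Gaussian, anti-concentrated error. If no pair is judged twice, the minimax error in operator norm has order $\min\{1,\sqrt{d^3/n}\}$ on *every* comparison graph. If pairs are repeated, the graph matters. For Gaussian errors we prove upper and lower bounds for every design, with $n$ replaced by the number of judgments outside the heaviest sub-design that has $O(d^2)$ individuals and is mostly covered by $O(d)$ of them. The two bounds use different constants in this count. Neither has a logarithmic factor.

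## 1. Introduction

Individual fairness asks a machine learning (ML) model to give similar outputs to comparable individuals (Dwork et al., 2012). Comparability is measured by a fair metric, which usually has to be learned. Mukherjee et al. (2020) proposed EXPLORE, which fits a Mahalanobis metric to pairs labeled comparable or incomparable. They proved an $n^{-1/2}$ rate in operator norm for independent pairs, with an unspecified dependence on the dimension.

Pairs collected in practice overlap. The word embedding experiment in the same paper draws 50,000 comparable pairs from 1,200 names. An organization may also compare many applicants with a few reference cases, or show one list of pairs to many annotators. General bounds for such data measure the sample size by a matching number of the comparison graph. They count a star as one observation, however many leaves it has.

We show that under the EXPLORE model the cost of overlap is far smaller, and we identify the structure that causes it.

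1. **A lower bound.** Call a design *$s$-anchored* if it involves at most $s^2$ individuals and some $s$ of them meet all but $s^2$ of its distinct pairs. Let $n_s$ be the least number of judgments whose deletion leaves an $s$-anchored design. For any distribution of the features, every estimator has worst-case error at least of order $\min\{1,\sqrt{d^3/n_{d/4}}\}$.
2. **Anchoring is the only obstruction, up to constants.** For a factor model with boundedly many factors and isotropic Gaussian errors, a logistic regression has error at most of order $\min\{1,\sqrt{d^3/n_{Kd}}\}$ on every design. Here $K$ is a constant. In particular, $O(d)$ individuals are enough for the optimal rate, however large $n$ is.
3. **Without repeated pairs, every graph is optimal.** This holds for sub-Gaussian errors with an anti-concentration property. A star, a clique on about $\sqrt{2n}$ individuals and $n$ disjoint pairs all have the same minimax rate.

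Section 2 describes the model, the estimator and earlier work. Section 3 states the theorems, and Section 4 applies them to several designs. The proofs are in the appendix.

## 2. Learning fair metrics from overlapping pairs

A *design* $G$ is a fixed loopless multigraph with $n$ edges. Vertex $i$ is an individual with an observed embedding $\varphi_i\in\mathbb R^d$. Each edge is one *judgment*, so parallel edges are repeated judgments of one pair. For an edge $e$ with endpoints $i,j$, put $z_e=\varphi_i-\varphi_j$ and $D_e=z_ez_e^T$. Given the embeddings, the labels are independent and follow the EXPLORE model
$$
y_e\sim\mathrm{Ber}\big(2\sigma(-\langle D_e,\Sigma_0\rangle)\big),\qquad \sigma(t)=\frac1{1+e^{-t}}. \tag{1}
$$
The label $y_e=1$ means comparable. Write $\mathbf S^d$ for the symmetric matrices with the Frobenius inner product. The unknown $\Sigma_0$ lies in $\Theta=\{\Sigma\in\mathbf S^d:0\preceq\Sigma\preceq I\}$. This set includes the projections that remove a sensitive subspace.

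For the upper bounds we use a factor model similar to the one Mukherjee et al. posit for their other method, FACE.

**Assumption 1.** We have $\varphi_i=\mu_i+g_i/\sqrt d$, where:

1. the $\mu_i$ are fixed vectors of norm at most one, spanning a space of dimension at most $k$;
2. the $g_i$ are independent and centered, with identity covariance and $\|g_i\|_{\psi_2}\le L$;
3. for all $i$, $a\in\mathbb R^d$ and $\Delta\in\mathbf S^d$,
$$\mathbb P\big(|(g_i-a)^T\Delta(g_i-a)|\ge\|\Delta\|_F/L\big)\ge 1/L .$$

The design may depend on the $\mu_i$ in any way. For example, pairs may be selected by group membership. It may not depend on the $g_i$.

Condition 3 holds if the coordinates of $g_i$ are i.i.d., symmetric and sub-Gaussian with fourth moment greater than one. In that case the polynomial has variance of order $\|\Delta\|_F^2+\|\Delta a\|^2$. Its $L^4$ and $L^2$ norms are comparable by the Hanson–Wright and Hoeffding inequalities, so the Paley–Zygmund inequality applies. Gaussian errors and errors uniform on a cube are examples.

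### 2.1 Anchored designs

**Definition 2.** A design is *$s$-anchored* if it has at most $s^2$ non-isolated vertices, and there is a set of at most $s$ vertices (the anchors) such that at most $s^2$ distinct judged pairs contain no anchor. We write $n_s(G)$ for the least number of judgments whose deletion makes $G$ $s$-anchored.

Anchoring loses information for a simple reason. Suppose $\Delta\varphi_i=0$ for every anchor $i$, and $\varphi_j^T\Delta\varphi_j=0$ for every individual $j$. Then $\Sigma_0$ and $\Sigma_0+\Delta$ agree on every pair that contains an anchor. There can be about $s^3$ such pairs, but we have imposed at most $sd+s^2$ linear conditions on $\Delta$.

### 2.2 HALO: Halved-Label Logistic Regression

Under (1), the variable $\tilde y_e=1-y_e/2$ has mean $\sigma(\langle D_e,\Sigma_0\rangle)$. We can therefore use the ordinary logistic loss.

**Algorithm 1 (HALO).** The inputs are the data and a radius $U$.

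1. Keep the judgments with $\|z_e\|\le U$.
2. Minimize $\sum_e\big[\log(1+e^{\langle D_e,\Sigma\rangle})-\tilde y_e\langle D_e,\Sigma\rangle\big]$ over $\Sigma\in\mathbf S^d$.
3. Clip the eigenvalues of the minimizer to $[0,1]$ and return the result $\widehat\Sigma$. If there is no unique minimizer, return $I/2$.

HALO does not reweight the judgments or use the graph. Mukherjee et al. analyze a version of (1) with $2$ replaced by $2-\epsilon$. We do not need this change.

### 2.3 Related work

**Metric learning.** The closest guarantees are those of Mukherjee et al. (2020) and Alishahi et al. (2023), both for independent pairs. Cao et al. (2016) give generalization bounds when all pairs are used. Olson et al. (2026) learn a low-rank fair metric from a random constant fraction of all triplets. The scale $d^3$ is familiar from quantum state tomography with rank-one measurements, and our lower bound uses a Gaussian prior as Chen et al. (2023) do there. Our contribution is the dependence on an arbitrary design.

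**Learning on a comparison graph.** London et al. (2013) and Wang et al. (2017) bound prediction error when examples share objects. Their effective sample sizes are at most the fractional matching number, and hence at most half the number of individuals. They do not assume a model such as (1), which is what lets us go further. Shah et al. (2016) give topology-dependent minimax bounds for estimating one score per item. There the graph enters through its Laplacian spectrum, whereas here the graph need not even be connected.

**Rigidity.** A nonzero $\Delta$ orthogonal to every $D_e$ is called a conic at infinity. Connelly (2005) showed that none exists for generic points when the minimum degree is at least $d$. The role of quadrics in bipartite frameworks goes back to Bolker and Roth (1980). These results are qualitative and do not bound the condition number.

**Techniques.** We use the small-ball method of Koltchinskii and Mendelson (2015) and a Gaussian matrix inequality of Bandeira et al. (2023). Lemma 7 adapts the way Haagerup and Thorbjørnsen (1999) and Buchholz (2001) bound sums over pairings. Fixed-point arguments for estimating equations are classical (e.g., Portnoy, 1988).

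## 3. Theoretical properties of comparison designs

Put
$$\psi(m)=\min\Big\{1,\sqrt{d^3/m}\Big\},\qquad\psi(0)=1 .$$

### 3.1 A lower bound for every design

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For every design $G$, every joint distribution of the embeddings and every estimator $\widehat\Sigma$, there is a $\Sigma_0$ with $0.4I\preceq\Sigma_0\preceq0.6I$ such that
$$\mathbb P\Big(\|\widehat\Sigma-\Sigma_0\|_{op}\ge c\,\psi\big(n_{d/4}(G)\big)\Big)\ge0.7 .$$

Since $n_{d/4}(G)\le n$, no design improves on the rate $\psi(n)$. The bound also stays the same however often the judgments in the anchored part are repeated.

### 3.2 Learning from repeated pairs

**Theorem 4.** Suppose Assumption 1 holds with standard Gaussian $g_i$. There are constants $U,C$ and an integer $K$, depending only on $k$, such that for every design $G$ and every $\Sigma_0\in\Theta$, HALO satisfies
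$$\|\widehat\Sigma-\Sigma_0\|_{op}\le C\,\psi\big(n_{Kd}(G)\big)$$
with probability at least $1-e^{-5d}$.

The minimax error therefore lies between $c\,\psi(n_{d/4})$ and $C\,\psi(n_{Kd})$. No regularity or expansion of the graph is assumed.

The main step is to show that a design which is not $Kd$-anchored contains $O(d^2)$ pairs that determine $\Sigma_0$ as stably as the same number of disjoint pairs. This is within a constant factor of the number of parameters, even though the pairs may involve only $O(d)$ individuals.

### 3.3 Learning from distinct pairs

**Theorem 5.** Suppose Assumption 1 holds. There are constants $U,C$, depending only on $k$ and $L$, such that for every simple graph $G$ with $n$ edges and every $\Sigma_0\in\Theta$, HALO satisfies
$$\|\widehat\Sigma-\Sigma_0\|_{op}\le C\,\psi(n)$$
with probability at least $1-e^{-5d}$. By Theorem 3, $\psi(n)$ is the minimax rate on every simple graph.

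The graph drops out because two scales coincide. An $O(d)$-anchored simple graph has $O(d^3)$ edges. The label noise already forces us to collect order $d^3$ judgments before the error falls below a constant.

**Remark 6.** The error $\|\widehat\Sigma-\Sigma_0\|_{op}$ equals the largest error in squared fair distance over pairs at Euclidean distance at most one. It is the quantity through which metric learning enters the fair training guarantee of Mukherjee et al. for SenSR (Yurochkin et al., 2020). Theorems 4 and 5 bound it for overlapping pairs.

## 4. Results for common designs

The table assumes Gaussian errors, fixed $k$ and $d\ge20$. Each pair is judged the same arbitrary number of times, and $n$ is the total number of judgments. The *panel* compares each of $\lfloor d/4\rfloor$ reference individuals with each of $\lfloor d^2/20\rfloor$ others.

| Distinct pairs | Order of both $n_{d/4}$ and $n_{Kd}$ | Minimax error |
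|---|---|---|
| At least $K^2d^2$ disjoint pairs | $n$ | $\min\{1,\sqrt{d^3/n}\}$ |
| Star with at least $2K^2d^2$ leaves | $n$ | $\min\{1,\sqrt{d^3/n}\}$ |
| Clique on at least $8Kd$ individuals | $n$ | $\min\{1,\sqrt{d^3/n}\}$ |
| Any graph on at most $d/4$ individuals | $0$ | $1$ |
| Panel | $0$ | $1$ |
| Panel plus $K^2d^2$ new disjoint pairs | $n/d$ | $\min\{1,\sqrt{d^4/n}\}$ |

To check the entries, note that an $s$-anchored graph contains at most $s^2/2$ edges of a matching, $s^2$ edges of a star, and $sN+s^2$ edges of a clique on $N$ vertices. The fourth and fifth designs are $d/4$-anchored.

The panel has more individuals and more distinct pairs than the clique on $8Kd$ individuals when $d$ is large. Nevertheless the clique attains the optimal rate, and the panel has constant error for every $n$.

## 5. Summary and discussion

Under Assumption 1, independence of the pairs can be dropped at the cost of a constant factor, provided no pair is repeated. With repeats and Gaussian errors, the loss is governed by the heaviest anchored part of the design.

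The results have three limits. First, Theorems 3 and 4 match only when $\psi(n_{d/4})$ and $\psi(n_{Kd})$ are comparable. This fails for designs near the threshold, such as a heavily repeated clique on $d+1$ individuals. Second, the upper bounds need isotropic errors, and their constants grow with $k$. Third, labels are independent given the embeddings, so persistent annotator biases are not covered.

## Appendix A. Random matrix tools

Unmarked norms are Euclidean or operator norms. The constants $c,C$ may change from line to line and depend only on $k$ and $L$. We call an event *likely* if it fails with probability at most $e^{-10d}$, conditionally on whatever has been fixed.

We use the following known facts.

**(F1)** Let $X$ have independent rows $g_i^T$ as in Assumption 1, and let $\Omega\succeq0$ be fixed. With probability at least $1-e^{-t}$,
$$\|X^T\Omega X-(\operatorname{tr}\Omega)I\|\le C\big(\|\Omega\|_F\sqrt{d+t}+\|\Omega\|(d+t)\big).$$
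This is the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) applied to $Xw$, for $w$ in a $1/4$-net of the sphere.

**(F2)** Let $g$ be a centered random vector with $\|g\|_{\psi_2}\le CL$, and let $g'$ be standard Gaussian. Let $f$ be a seminorm with $f(x)\le\beta\|x\|$. Then $f(g)\le C(\mathbb Ef(g')+\beta t)$ with probability at least $1-2e^{-t^2}$. This is Talagrand's comparison inequality (Vershynin, 2018, Theorems 8.5.5 and 8.6.1).

**(F3)** Let $S$ be a centered Gaussian matrix whose two dimensions sum to $p$. Put $\varsigma^2=\max\{\|\mathbb ES^TS\|,\|\mathbb ESS^T\|\}$, and let $v(S)^2$ be the norm of the covariance matrix of its entries. Then
$$\mathbb P(\|S\|\ge t)\le pe^{-t^2/(2\varsigma^2)},\qquad \mathbb E\|S\|\le C\big(\varsigma+v(S)\log^{3/2}p\big).$$
See Tropp (2012) for the first bound and Bandeira et al. (2023, Corollary 2.2 and Lemma 2.5) for the second.

**(F4)** Independent positive semidefinite $p\times p$ matrices $T_j$ satisfy
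$$\mathbb E\Big\|\sum_jT_j\Big\|\le2\Big\|\sum_j\mathbb ET_j\Big\|+C\log(2p)\,\mathbb E\max_j\|T_j\|$$
(Chen et al., 2012, Theorem A.1).

The next lemma is the only place where Theorem 4 needs Gaussian errors.

**Lemma 7.** Let $g_u$ be finitely many independent standard Gaussian vectors in $\mathbb R^d$. Let $B_u\succeq0$ be fixed $d\times d$ matrices with $\|B_u\|\le R$ and $\|\sum_uB_u\|\le T$. It is likely that
$$\Big\|\sum_u(g_ug_u^T-I)\otimes B_u\Big\|\le C\big(\sqrt{dRT}+dR\big).$$

*Proof.* Put $X_u=g_ug_u^T-I$ and $Z=\sum_uX_u\otimes B_u$. We compare the moments of $Z$ with those of a centered Wishart matrix.

A product $X_{u_1}\cdots X_{u_{2d}}$ has $2d$ positions, each with two Gaussian factors. Let $\gamma$ range over the perfect matchings of these factors that never match two factors at the same position. The connected components of $\gamma$ form a partition $\pi(\gamma)$ of the positions with no singletons. Wick's formula gives
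$$\mathbb E\operatorname{tr}Z^{2d}=\sum_\gamma a_\gamma\operatorname{tr}B_{\pi(\gamma)},\qquad B_\pi=\sum B_{u_1}\cdots B_{u_{2d}} .$$
The last sum is over all $(u_1,\dots,u_{2d})$ that are constant on each part of $\pi$. The weight $a_\gamma\ge0$ counts the choices of coordinates compatible with $\gamma$, and depends only on $\gamma$ and $d$.

To bound $B_\pi$, give each part of $\pi$ its own auxiliary tensor factor with orthonormal basis $(e_u)$. Read the positions from right to left, and apply:

- $\sum_ue_u\otimes B_u$ at the first position of a part;
- $\sum_ue_ue_u^T\otimes B_u$ at its intermediate positions;
- $\sum_ue_u^T\otimes B_u$ at its last position.

Each map acts as the identity on the other auxiliary factors, and the composition is $B_\pi$. The first and last maps have norm $\|\sum_uB_u^2\|^{1/2}\le\sqrt{RT}$. The intermediate maps have norm at most $R$. With $p=\lceil T/R\rceil$, this gives $\|B_\pi\|\le R^{2d}p^{|\pi|}$. Therefore
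$$\mathbb E\operatorname{tr}Z^{2d}\le dR^{2d}\sum_\gamma a_\gamma p^{|\pi(\gamma)|}=dR^{2d}\,\mathbb E\operatorname{tr}\Big(\sum_{j=1}^pX'_j\Big)^{2d},$$
where the $X'_j$ are independent copies of $X_u$. The equality is Wick's formula again.

Integrating (F1) shows that $\|\sum_jX_j'\|$ has $L^{2d}$ norm at most $C(\sqrt{pd}+d)$. Hence $\|Z\|$ has $L^{2d}$ norm at most $C(\sqrt{dRT}+dR)$. Markov's inequality finishes the proof. ∎

## Appendix B. Small sets of pairs that determine the metric

Let $m_0=K_0d^2$, where $K_0$ is an integer chosen in the proof of Lemma 9 and depending only on $L$. A large integer $\kappa$ is chosen afterwards. In this appendix, $C$ does not depend on $\kappa$.

A *block* is a simple bipartite graph with no isolated vertices and at most $2m_0$ vertices, of one of the following types. We write $m$ for its number of edges and $N$ for its number of vertices.

- **Sparse.** Here $m=m_0$ and every left vertex has degree one.
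- **Flat.** Here $m=\kappa^4d^2$ and all degrees are at most $d$. In addition, either (a) all left degrees are at most $\kappa^2\sqrt d$, or (b) $N\le12\kappa^2d^{3/2}$.
- **Dense.** There are $\ell=\lceil\kappa d^{3/2}\rceil$ left vertices, each of degree $\kappa d$.

**Lemma 8.** Let $H$ be a simple graph containing no sparse block, and put $K=\max\{12\kappa^4,2K_0\}$.

1. If $H$ contains no flat block, then $H$ is $Kd$-anchored.
2. If $H$ contains no dense block, then $H$ has at most $C\kappa^2d^3$ edges.

*Proof.* Discard isolated vertices. A minimal edge cover is a disjoint union of stars, with at least half as many edges as $H$ has vertices. With the centers placed on the right, any $m_0$ of its edges form a sparse block. So $H$ has fewer than $2m_0$ vertices.

For part 1, put $m=\kappa^4d^2$, and let $F$ be a maximal set of edges in which all degrees are at most $d$.

Suppose $|F|\ge6m$. Keep exactly $6m$ of these edges, and call a vertex heavy if it meets more than $\kappa^2\sqrt d$ of them. At most $12\kappa^2d^{3/2}$ vertices are heavy. Some bipartition cuts at least $3m$ of the kept edges. Each cut edge has a non-heavy left end, a non-heavy right end, or two heavy ends. One of these classes has at least $m$ edges, and so contains a flat block, after exchanging sides if necessary.

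Hence $|F|<6m$. Take as anchors the vertices of degree $d$ in $F$. There are at most $12\kappa^4d$ of them. By maximality, every edge outside $F$ meets an anchor. This proves part 1.

For part 2, take a bipartition that cuts at least half the edges. On each side, fewer than $\ell$ vertices have cut degree at least $\kappa d$, since otherwise there is a dense block. So the cut has at most $2m_0\kappa d+\ell^2$ edges. ∎

For a block $H$, define
$$Q_H(\Delta)=d^2\sum_{e\in H}\langle D_e,\Delta\rangle^2 .$$

**Lemma 9.** One can choose $K_0,\kappa,U$ and $c>0$, depending only on $k$ and $L$, so that the following holds under Assumption 1. Let $H$ be a block. If it is flat, assume also that the errors are Gaussian. With probability at least $1-10e^{-10d}$, every edge of $H$ has $\|z_e\|\le U$, and
$$Q_H(\Delta)\ge cm\|\Delta\|_F^2\qquad\text{for all }\Delta\in\mathbf S^d .$$

*Proof.* We use at most ten likely events for each block. A block has at most $2m_0$ vertices, so for a suitable $U$ it is likely that they all satisfy $\|\varphi_i\|\le U/2$. From now on, $\|\Delta\|_F=1$.

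**Sparse blocks.** Condition on the embeddings of the right vertices. The events $\{d|\langle D_e,\Delta\rangle|\ge1/L\}$ are then independent, and each has probability at least $1/L$.

As conditions on $D_e$, these events are unions of two half-spaces in $\mathbf S^d$. Such sets form a class of VC dimension $O(d^2)$. We apply symmetrization, the VC bound on Rademacher averages and the bounded differences inequality, none of which requires identical distributions. It is likely that, for all $\Delta$ at once, the number of events that occur is at least $m_0/L-C'd\sqrt{m_0}$, where $C'$ is absolute. For large $K_0$, this gives $Q_H(\Delta)\ge m_0/(2L^3)$.

**Flat and dense blocks.** We treat these together in five steps. The letter $u$ denotes a left vertex and $v$ a right vertex.

*Step 1: isolating the bilinear term.* Define $M:\mathbb R^{d\times d}\to\mathbb R^m$ by $(M\Delta)_{uv}=g_v^T\Delta g_u$. Let $\mathcal K\subseteq\mathbb R^m$ consist of the vectors
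$$\big(f_u(\mu_v)+f_v(\mu_u)\big)_{uv\in H},$$
where the $f_i$ are arbitrary affine functions on the span of the means. This subspace is deterministic, and $\dim\mathcal K\le(k+1)N$. With $x_i=\sqrt d\,\varphi_i$,
$$d\langle D_{uv},\Delta\rangle=\big[x_u^T\Delta x_u-2\sqrt d\,\mu_v^T\Delta x_u\big]+\big[x_v^T\Delta x_v-2\sqrt d\,g_v^T\Delta\mu_u\big]-2(M\Delta)_{uv}.$$
The two brackets together form a vector in $\mathcal K$. If $\Pi$ is the orthogonal projection onto $\mathcal K$, then
$$Q_H(\Delta)\ge4\|(I-\Pi)M\Delta\|^2. \tag{2}$$

*Step 2: removing directions close to $\mathcal K$.* Group the coordinates of $\mathbb R^m$ by their left vertex. Let $J_u$ be the inclusion of the group of $u$, and put $\Pi_u=J_u^T\Pi J_u$. Put $\eta=4(k+1)N/m$.

Let $P_u$ project onto the eigenvectors of $\Pi_u$ with eigenvalue at most $\eta$, and let $P=\bigoplus_uP_u$. These projections are deterministic. Since $\sum_u\operatorname{tr}\Pi_u\le(k+1)N$, we have
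$$\operatorname{tr}P\ge3m/4,\qquad P_u\Pi_uP_u\preceq\eta I. \tag{3}$$

*Step 3: $PM$ is well conditioned.* Let $Y_u$ have rows $g_v^T$, one for each neighbor $v$ of $u$. Then $J_u^TM\Delta=Y_u\Delta g_u$. Put $\beta=\max_u\|Y_u\|$. We show that for large $\kappa$, on an intersection of likely events,
$$\sum_uY_u^TY_u\preceq2mI,\qquad\|M\Delta\|^2\le4m,\qquad\|PM\Delta\|^2\ge m/16 \tag{4}$$
for all $\Delta$.

Suppose first that $H$ is flat. By (F1) and a union bound over at most $2m_0$ vertices, it is likely that $\beta^2\le Cd$.

Let $X$ have as rows the errors of all right vertices. Then $\sum_uY_u^TP_uY_u=X^T\Omega X$ for a deterministic $\Omega$ with
$$0\preceq\Omega\preceq\operatorname{diag}(\deg v)\preceq dI,\qquad\operatorname{tr}\Omega=\operatorname{tr}P .$$
In particular $\|\Omega\|_F^2\le dm$. By (F1), this sum is likely to be within $C(d\sqrt m+d^2)\le Cm/\kappa^2$ of $(\operatorname{tr}P)I$. The same holds with $P$ replaced by the identity.

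Now condition on $X$. The quantity $\|PM\Delta\|^2$ is the quadratic form of $\sum_ug_ug_u^T\otimes Y_u^TP_uY_u$ at $\operatorname{vec}\Delta$. Apply Lemma 7 with $R=Cd$ and $T=2m$. It is likely that $\|PM\Delta\|^2$ is within $Cm/\kappa^2$ of $\operatorname{tr}P$ for all $\Delta$. In the same way, $\|M\Delta\|^2$ is within $Cm/\kappa^2$ of $m$. This proves (4).

Suppose next that $H$ is dense, so that $m=\ell\kappa d$. Call $u$ good if $\operatorname{rank}P_u\ge\kappa d/2$. By (3), at least $\ell/2$ left vertices are good. For large $\kappa$, (F1) and a union bound make the following events likely:
$$\beta^2\le2\kappa d,\qquad Y_u^TP_uY_u\succeq\frac{\kappa d}4I\ \text{ for all good }u,$$
$$\sum_ug_ug_u^T\preceq2\ell I,\qquad\sum_{u\text{ good}}g_ug_u^T\succeq\frac\ell4I .$$
Together they give (4).

*Step 4: $S=\Pi PM$ is small.* Condition on right errors that satisfy the bound on $\beta$ and the first inequality in (4). Put $C_u=\Pi J_uP_uY_u$. Acting on the columns of $\Delta$, the map $S$ is the block row $[S_1,\dots,S_d]$, where $S_j=\sum_ug_{uj}C_u$. By (3) and (4),
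$$\sum_uC_u^TC_u\preceq\alpha^2I,\qquad\sum_uC_uC_u^T\preceq\beta^2I,\qquad\alpha^2:=2\eta m=8(k+1)N .$$
We view $S$ as a map into $\mathcal K$, so both of its dimensions are at most $Cd^2$.

Assume for the moment that the left errors are Gaussian. Then the $S_j$ are independent, and the tail bound in (F3) gives
$$\mathbb E\max_j\|S_j\|^2\le C(\alpha+\beta)^2\log(2d).$$
Applying (F4) to $SS^T=\sum_jS_jS_j^T$, we obtain
$$\mathbb E\|S\|\le C\big(\beta\sqrt d+\alpha\log(2d)\big). \tag{5}$$

For a second bound, put $\nu=\max_u\|Y_u\|_F$. The $J_u$ have orthogonal ranges, so $\|\sum_uw_uC_u\|_F\le\nu\|w\|$ for every vector $w$. Hence $v(S)\le\nu$. Also $\varsigma\le\alpha+\beta\sqrt d$. By (F3),
$$\mathbb E\|S\|\le C\big(\beta\sqrt d+\alpha+\nu\log^{3/2}(2d)\big). \tag{6}$$

Finally, $\|S\|$ is a seminorm of the concatenated left errors, and it is at most $\beta$ times their Euclidean norm. By (F2), it is likely that $\|S\|$ itself obeys the bounds (5) and (6) with a larger $C$. This holds whether or not the errors are Gaussian.

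We always have $\alpha\le Cd$. There are three cases.

- For a flat block of type (a), $\nu\le C\kappa d^{3/4}$. Then (6) gives $\|S\|\le C\kappa d=C\sqrt m/\kappa$.
- For a flat block of type (b), $\alpha\le C\kappa d^{3/4}$. Then (5) gives the same bound.
- For a dense block, (5) gives $\|S\|\le C\sqrt\kappa\,d^{5/4}\le C\sqrt{m/\kappa}$.

For large $\kappa$, we have $\|S\|\le\sqrt m/64$ in every case.

*Step 5: conclusion.* For $b=M\Delta$,
$$\|Pb\|^2=\langle(I-\Pi)b,Pb\rangle+\langle b,\Pi Pb\rangle\le\|b\|\big(\|(I-\Pi)b\|+\|S\|\big).$$
By (4) and Step 4, $\|(I-\Pi)b\|\ge\sqrt m/32-\sqrt m/64$. Now (2) gives $Q_H(\Delta)\ge m/1024$. ∎

## Appendix C. Proofs of the theorems of Section 3

We now fix $K_0,\kappa,K$ and $U$ as in Appendix B. The next lemma turns a Frobenius-norm bound on the design into an operator-norm bound on the error.

**Lemma 10.** Fix the embeddings and $\Sigma_0\in\Theta$. Suppose that for some $\lambda>0$, the judgments kept by HALO satisfy $\sum_e\langle D_e,\Delta\rangle^2\ge\lambda\|\Delta\|_F^2$ for all $\Delta\in\mathbf S^d$. With probability at least $1-2e^{-10d}$,
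$$\|\widehat\Sigma-\Sigma_0\|_{op}\le C\sqrt{d/\lambda}.$$

*Proof.* The error is always at most one, so we may assume that $d/\lambda$ is below a small constant.

Put $t_e=\langle D_e,\Sigma_0\rangle\in[0,U^2]$ and $w_e=\sigma'(t_e)\in[c,1/4]$. Define
$$(A\Delta)_e=\sqrt{w_e}\,\langle D_e,\Delta\rangle,\qquad\xi_e=\frac{\tilde y_e-\sigma(t_e)}{\sqrt{w_e}},\qquad\rho(x)_e=\frac{\sigma(t_e+x_e/\sqrt{w_e})-\sigma(t_e)}{\sqrt{w_e}}-x_e .$$
The $\xi_e$ are independent, centered and bounded by $C$. Since $\sigma''$ is bounded, $\|\rho(x)\|\le C\|x\|_4^2$ for all $x$. The loss is strictly convex, and its gradient at $\Sigma_0+\Delta$ is
$$A^T\big(A\Delta+\rho(A\Delta)-\xi\big). \tag{7}$$

Let $A^+=(A^TA)^{-1}A^T$, so that $\|A^+\|\le C/\sqrt\lambda$. The projection $\Gamma=AA^+$ has trace at most $d^2$, and its diagonal entries are at most $h:=C/\lambda$. Every $b$ in its range therefore satisfies
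$$\|b\|_\infty\le\sqrt h\,\|b\|,\qquad\|b\|_4^2\le\sqrt h\,\|b\|^2. \tag{8}$$

The following two events are likely:
$$\|A^+\xi\|_{op}\le C\sqrt{d/\lambda},\qquad\|\Gamma\xi\|_4^2\le C\sqrt h\,d. \tag{9}$$
For the first, apply Hoeffding's inequality to $\langle aa^T,A^+\xi\rangle$, with $a$ in a $1/4$-net of the sphere. For the second, note that $\mathbb E\|\Gamma\xi\|_4^4\le C\sum_e\Gamma_{ee}^2\le Chd^2$. By (8), the convex function $\xi\mapsto\|\Gamma\xi\|_4$ is $h^{1/4}$-Lipschitz. Talagrand's concentration inequality for convex Lipschitz functions of bounded independent variables gives the claim.

Assume (9). Consider the continuous map $b\mapsto\Gamma\rho(\Gamma\xi-b)$ on the ball of radius $\sqrt d$ in the range of $\Gamma$. By (8), its values have norm at most
$$C\big(\|\Gamma\xi\|_4^2+\|b\|_4^2\big)\le C\sqrt h\,d\le\sqrt d,$$
because $hd$ is small. Brouwer's theorem gives a fixed point $b$.

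Put $\Delta=A^+(\xi-b)$. Then $A\Delta=\Gamma\xi-b$, so (7) vanishes and $\Sigma_0+\Delta$ is the unique minimizer. Moreover,
$$\|\Delta\|_{op}\le\|A^+\xi\|_{op}+\|A^+b\|_F\le C\sqrt{d/\lambda}.$$
Clipping gives a nearest point of $\Theta$ in operator norm, so it at most doubles the error. ∎

### C.1 Proof of Theorem 4

Repeatedly find a sparse or flat block among the remaining pairs, and remove one judgment for each of its edges. When no such block remains, Lemma 8 shows that the remaining design is $Kd$-anchored. The removed blocks therefore contain $n'\ge n_{Kd}(G)$ judgments. They depend only on $G$. If $n'=0$, the theorem is trivial.

Each block fails the conclusion of Lemma 9 with probability at most $10e^{-10d}$. By Markov's inequality, with probability at least $1-20e^{-10d}$, the blocks that do not fail contain at least $n'/2$ judgments. This step needs no independence between blocks.

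On that event, Lemma 10 applies with $\lambda=cn'/d^2$. The error is then at most $C\sqrt{d^3/n'}$, and it is always at most one. The total failure probability is at most $22e^{-10d}\le e^{-5d}$. ∎

### C.2 Proof of Theorem 5

Remove sparse and dense blocks instead. Lemma 9 covers these without Gaussianity. Since $G$ is simple, Lemma 8 shows that at most $C_1d^3$ judgments remain, where $C_1$ depends only on $k$ and $L$.

If $n\ge2C_1d^3$, then $n'\ge n/2$ and the argument of C.1 applies. Otherwise $\psi(n)$ is bounded below by a constant, and the trivial bound of one suffices. ∎

### C.3 Proof of Theorem 3

All constants in this proof are absolute. Put $s=d/4$ and $n_s=n_s(G)$. Split the judgments into an $s$-anchored set $E_0$ and a set $E_1$ of size $n_s$. Condition on the embeddings.

**A subspace that $E_0$ does not see.** Let $\mathcal N$ be the space of $\Delta\in\mathbf S^d$ such that:

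- $\Delta\varphi_i=0$ for every anchor $i$;
- $\varphi_j^T\Delta\varphi_j=0$ for every individual $j$ that appears in $E_0$;
- $\langle D_e,\Delta\rangle=0$ for every pair in $E_0$ that contains no anchor.

Every $\Delta\in\mathcal N$ is orthogonal to $D_e$ for all $e\in E_0$. Counting conditions gives
$$q:=\dim\mathcal N\ge\frac{d(d+1)}2-sd-2s^2\ge\frac{d^2}8 .$$

**The prior.** Let $W$ be a standard Gaussian vector in $\mathbf S^d$, and put
$$\Sigma=\frac I2+\tau W,\qquad\tau=c_0\,\frac{\psi(n_s)}{\sqrt d},$$
with $c_0\le1/200$ to be chosen. Since $\mathbb E\|W\|_{op}\le2\sqrt d$, the event $\mathcal B=\{0.4I\preceq\Sigma\preceq0.6I\}$ has probability at least $0.9$.

To define labels for every $\Sigma$, clip $\langle D_e,\Sigma\rangle$ to $[0.4a_e,0.6a_e]$, where $a_e=\|z_e\|^2$, before using (1). On $\mathcal B$ this changes nothing. Let $\mathbb P_1$ be the resulting joint law of $W$ and the labels.

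Let $W_0$ be the projection of $W$ onto $\mathcal N$. Let $\mathbb P_0$ be the joint law when the labels are generated from $\Sigma-\tau W_0$ instead. Under $\mathbb P_0$, the labels are independent of $W_0$.

**The divergence.** Judgments in $E_0$, and those with $a_e=0$, have the same conditional law under $\mathbb P_1$ and $\mathbb P_0$. For the others, put $F(t)=2\sigma(-t)$. On $[0.4a_e,0.6a_e]$,
$$|F'|\le2e^{-0.4a_e},\qquad F\ge e^{-0.6a_e},\qquad1-F\ge\tanh(0.2a_e).$$
We use the inequality $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$. Clipping is 1-Lipschitz and $\mathbb E\langle D_e,W_0\rangle^2\le a_e^2$, so each judgment contributes at most
$$4\tau^2a_e^2e^{-0.2a_e}\coth(0.2a_e)\le C\tau^2 .$$
For small $c_0$, it follows that
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le C\tau^2n_s\le Cc_0^2d^2\le q .$$

**Conclusion.** Let $\widehat W_0$ be the projection of $(\widehat\Sigma-I/2)/\tau$ onto $\mathcal N$. Define
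$$\mathcal A=\big\{\|\widehat W_0-W_0\|_F\le e^{-11}\sqrt q\big\}.$$
A ball of radius $r\sqrt q$ in $\mathbb R^q$ has standard Gaussian measure at most $(r\sqrt e)^q$. Hence $\mathbb P_0(\mathcal A)\le e^{-10q}$. By the data processing inequality,
$$\mathbb P_1(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{10q}\le0.2 .$$
Outside $\mathcal A$,
$$\|\widehat\Sigma-\Sigma\|_{op}\ge\frac{\|\widehat\Sigma-\Sigma\|_F}{\sqrt d}\ge e^{-11}\tau\sqrt{q/d}\ge\frac{e^{-11}c_0}{\sqrt8}\,\psi(n_s).$$
This inequality and $\mathcal B$ hold together with probability at least $0.7$.

Neither the prior nor the final threshold depends on the embeddings. Averaging over the embeddings, we obtain a fixed $\Sigma_0$ with $0.4I\preceq\Sigma_0\preceq0.6I$ for which the inequality holds with probability at least $0.7$. ∎
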